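\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Nor}{\mathrm{N}}

\title{\bf Posterior asymptotic analysis for homogeneous normalized random measures, uniformly in the concentration parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems for homogeneous normalized random measures with independent increments (hNRMIs) are known for the prior when the concentration parameter $a$ is large, and for a few posteriors when the sample size $n$ is large. We study the posterior when $a$ and $n$ vary freely. For a class of L\'evy densities containing the standard examples, we prove a Berry--Esseen bound in Wasserstein distance that holds for every $a$ and every data set. For exponential tails its order is $(a+n)^{-1/2}$. We show that the transport distance from the posterior to the Bayesian bootstrap equals the probability of observing a new value, and we estimate this probability from both sides. This gives necessary and sufficient conditions on $a=a_n$ for consistency and for the Bernstein--von Mises theorem at discrete distributions. For the normalized inverse Gaussian process, the latter requires $a=o(n^{1/4})$. Finally, for all hNRMIs with finite mean total mass, we classify the limits of the posterior as $a\to\infty$ with the sample fixed. The posterior follows the prior to the base measure for all samples if and only if all moments of the L\'evy measure are finite. Every other limit is an absolute discounting rule.
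\end{abstract}

\section{Introduction}\label{sec:intro}
Normalizing a completely random measure is one of the main ways to construct a nonparametric prior \citep{RLP}. A homogeneous prior of this kind, or hNRMI, is specified by a L\'evy measure $\rho$, a base measure $H$ and a concentration parameter $a$. Examples are the Dirichlet process \citep{Fer}, the generalized Dirichlet process, and the normalized stable, inverse Gaussian and generalized gamma processes.

The asymptotic theory of these priors has two branches. In the first, there are no data and $a\to\infty$. After work on stick-breaking priors by \citet{HZ}, a law of large numbers, central limit theorems and a Berry--Esseen bound for general hNRMIs were given by \citet{ZFH}. In the second branch, $a$ is fixed and $n\to\infty$. Bernstein--von Mises theorems are known for the Dirichlet process \citep{Lo83}, the Pitman--Yor process \citep{Jam,FV}, the normalized generalized gamma process \citep{ZH} and the normalized extended gamma process \citep{EPV}. These models all have explicit beta or gamma representations. \citet{ZH} also give a sufficient condition for consistency of more general NRMIs.

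Much less is known when both parameters vary. \citet{ZFH} remark that conjugacy gives a posterior central limit theorem for the Dirichlet process when $a$, $n$ or both are large. \citet{FV} note that their Pitman--Yor theorem is uniform over precision parameters of order $o(\sqrt n)$. For hNRMIs without conjugacy, two basic questions remain. Is the posterior approximately Gaussian whatever the relative size of $a$ and $n$? And does $a$ measure the weight of the prior information, as the Dirichlet weight $a/(a+n)$ suggests? This interpretation is a main motivation of \citet{ZFH}.

We answer both questions through the function $\kappa(s)=-1-s\rho'(s)/\rho(s)$. Our first three results assume that $\kappa$ is nondecreasing and satisfies a growth condition. The fourth assumes only a finite first moment.
\begin{itemize}
\item Theorem \ref{thm:BE} is a Berry--Esseen bound for the posterior, with a constant that depends neither on $a$ nor on the data. Without monotonicity of $\kappa$, the posterior can split into two separated parts (Proposition \ref{prop:split}).
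\item Theorem \ref{thm:weight} identifies the distance from the posterior to the Bayesian bootstrap, and gives a two-sided variational estimate for it.
\item Theorem \ref{thm:BvM} shows that the effective prior sample size is an explicit quantity $\cN(a,n)$, which can be much larger or much smaller than $a$. It gives exact thresholds for consistency and for the Bernstein--von Mises theorem.
\item Theorem \ref{thm:limit} describes all limits of the posterior as $a\to\infty$. A prior can satisfy the hypotheses of every theorem of \citet{ZFH} while its posterior does not converge to $H$.
\end{itemize}

The closest predecessor of Theorem \ref{thm:weight} is due to \citet{CL}. For fixed parameters, they show that the generalized gamma and gamma posteriors merge at rate $\max(n^{-1/(1+\sigma)},k/n)$, where $\sigma$ is the discount parameter and $k$ is the number of distinct observations. \citet{Hjo} found rates of forgetting other than $1/n$ for a stick-breaking prior, and \citet{Lo87} compared the Dirichlet posterior with the Bayesian bootstrap.

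Our starting point is the latent variable representation of \citet{JLP}. The difficulty is that the latent variable need not be concentrated or Gaussian, although it can contribute to the posterior fluctuations at leading order. Lemma \ref{lem:mix} handles all these cases at once by Stein's method.

Section \ref{sec:NRMI} introduces the priors and their posteriors. Section \ref{sec:main} states the main results, Section \ref{sec:ill} illustrates them, and Section \ref{sec:disc} discusses their limits. The proofs are in the supplementary material, Section \ref{sec:supp}.

\section{Normalized random measures with independent increments}\label{sec:NRMI}
\subsection{Construction of hNRMIs}
Let $H$ be a non-atomic probability measure on a Polish space $\X$. Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(s,1)\rho(ds)<\infty$. Let $\tmu$ be the completely random measure (CRM) with L\'evy intensity $a\rho(ds)H(dx)$, and put $T=\tmu(\X)$. The associated hNRMI is $P=\tmu/T$. For $u\ge0$ and integers $m\ge1$, write
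\[
\psi(u)=\int(1-e^{-us})\rho(ds),\qquad \tau_m(u)=\int s^me^{-us}\rho(ds),\qquad \phi_m(u)=u^m\tau_m(u),
\]
and $\tau_m=\tau_m(0)$. We use the notation $\nu f=\int f\,d\nu$, $\Var_\nu f=\nu f^2-(\nu f)^2$ and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

\begin{definition}
The measure $\rho$ is \emph{regular} if it has a positive $C^3$ density such that $\kappa(s)=-1-s\rho'(s)/\rho(s)$ satisfies, for some $K\ge1$ and all $s>0$,
\begin{equation}\label{eq:reg}
0\le s\kappa'(s)\le K(1+\kappa(s)),\qquad s^2|\kappa''(s)|\le K(1+\kappa(s)).
\end{equation}
It is of \emph{exponential type} if, in addition, $\theta\le\kappa'\le\bar\theta$ for some constants $0<\theta\le\bar\theta$.
\end{definition}

For regular $\rho$, the two integrability conditions on $\rho$ force $\sigma:=\kappa(0+)\in[0,1)$. In particular, $s\rho(s)$ is nonincreasing.

\begin{example}\label{ex:class}
Constant factors in $\rho$ do not affect $\kappa$ and are omitted.
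\begin{itemize}
\item[(i)] The generalized gamma density $s^{-1-\sigma}e^{-\theta s}$ has $\kappa(s)=\sigma+\theta s$ and is of exponential type. This includes the Dirichlet ($\sigma=0$) and inverse Gaussian ($\sigma=1/2$) cases.
\item[(ii)] The generalized Dirichlet density $s^{-1}\sum_{i=1}^\gamma e^{-is}$ has $\kappa(s)=s+b(s)-b(\gamma s)$, where $b(s)=s/(e^s-1)$. It is of exponential type, because $-1/2\le b'\le0$ and $s^2b''(s)$ is bounded.
\item[(iii)] The stable density $s^{-1-\sigma}$ is regular with constant $\kappa$. The beta prime density $s^{-1-\sigma}(1+s)^{\sigma-\alpha}$, $\alpha>\sigma$, used by \citet{ALC}, is regular with bounded $\kappa$.
\item[(iv)] The density $s^{-1-\sigma}e^{-s^r}$, $r>0$, is regular with $\kappa(s)=\sigma+rs^r$.
\end{itemize}
\end{example}

\subsection{Representation of the posterior}
Given $P$, let $X_1,\dots,X_n$ be independent with law $P$. Denote the distinct values by $X_1^*,\dots,X_k^*$, their multiplicities by $n_1,\dots,n_k$, and the empirical measure by $P_n$. Let $\E_n$ denote posterior expectation. We use the following version of the posterior, which is defined for every sample.

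\begin{proposition}[\citealp{JLP}]\label{prop:JLP}
Let $n\ge1$, let $G\sim\mathrm{Gamma}(n,1)$ be independent of $\tmu$ and the sample, and put $U=G/T$. Given the sample, $U$ has density proportional to
\[
u^{n-1}e^{-a\psi(u)}\prod_{j=1}^k\tau_{n_j}(u).
\]
Given the sample and $U=u$, we have $\tmu=\tmu^{(u)}+\sum_jJ_j\delta_{X_j^*}$ with independent terms. Here $\tmu^{(u)}$ is a CRM with intensity $ae^{-us}\rho(ds)H(dx)$, and $J_j$ has law $s^{n_j}e^{-us}\rho(ds)/\tau_{n_j}(u)$.
\end{proposition}

Put $Z=U\tmu=GP$, and define
\[
d_m(u)=m-\frac{u\tau_{m+1}(u)}{\tau_m(u)}=\frac{u\phi_m'(u)}{\phi_m(u)},\qquad D(u)=\sum_{j=1}^kd_{n_j}(u).
\]
Since $G$ is independent of $P$, the predictive distribution $\bar P=\E_nP$ equals $\E_nZ/n$. Thus
\begin{equation}\label{eq:pred}
\bar P=wH+\sum_{j=1}^k\frac{n_j-\E_nd_{n_j}(U)}{n}\,\delta_{X_j^*},\qquad nw=\E_n[a\phi_1(U)]=\E_nD(U).
\end{equation}
The weight $w$ of the base measure is the probability that the next observation is new.

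\section{Main results}\label{sec:main}
\subsection{Berry--Esseen bound for the posterior}
Let $d_W$ be the Wasserstein distance of order one between laws on $\mathbb R$. For measurable $f:\X\to[0,1]$, let $s_f^2$ be the posterior variance of $Pf$. When $s_f>0$, put
\[
\mathcal E(f)=d_W\left(\text{posterior law of }\frac{Pf-\bar Pf}{s_f},\ \Nor(0,1)\right).
\]

\begin{theorem}\label{thm:BE}
The following bounds hold for every $a>0$, every sample and every measurable $f:\X\to[0,1]$.
\begin{itemize}
\item[(i)] If $\rho$ is regular and $n\ge1$, then, with $C$ depending only on $K$,
\begin{equation}\label{eq:BE1}
\mathcal E(f)\le\frac{C}{\sqrt n\,(ns_f^2)^{3/2}},\qquad
\bigl|(n+1)s_f^2-\Var_{P_n}f\bigr|\le C\Bigl(w+\frac kn\Bigr).
\end{equation}
\item[(ii)] Let $\rho$ be of exponential type, $n\ge0$ and $Q=(aH+nP_n)/(a+n)$. If $\Var_Qf>0$, then $s_f>0$ and, with $C$ depending only on $\rho$,
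\begin{equation}\label{eq:BE2}
\mathcal E(f)\le\frac{C}{\sqrt{a+n}\,(\Var_Qf)^{3/2}}.
\end{equation}
\end{itemize}
\end{theorem}

Nothing is assumed about how the data were generated. Since $\mathcal E(f)\le2$, part (i) also shows that the posterior law of $\sqrt n(Pf-\bar Pf)$ is always within $Cn^{-1/6}$ of $\Nor(0,ns_f^2)$, however small the variance is.

Part (ii) covers, with a rate, the three regimes that \citet{ZFH} describe for the Dirichlet process. For $n=0$ it is a Wasserstein counterpart of their bound. The order $(a+n)^{-1/2}$ is already attained by the skewed beta posteriors of the Dirichlet process.

\subsection{The weight of the prior}
We next locate the posterior. The Bayesian bootstrap \citep{Rub} is $P^*=\sum_jW_j\delta_{X_j^*}$ with $(W_j)\sim\mathrm{Dirichlet}(n_1,\dots,n_k)$. It involves neither $H$ nor $\rho$, so its distance from the posterior measures the influence of the prior.

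Call a species sampling prior \emph{discounting} if $\bar P(\{X_j^*\})\le n_j/n$ for all samples and all $j$. An hNRMI with nonincreasing $s\rho(s)$ is discounting. Indeed, $\phi_m(u)=\int y^{m-1}e^{-y}(y/u)\rho(y/u)\,dy$ is then nondecreasing, so $d_m\ge0$. Mixtures of such priors over $a$ are also discounting, as are Pitman--Yor processes with nonnegative parameters.

\begin{theorem}\label{thm:weight}
Fix any sample of size $n\ge1$, and let $w$ be the probability that the next observation is new.
\begin{itemize}
\item[(i)] For every discounting species sampling prior,
\[
\min\E_n\|P-P^*\|=w,
\]
where the minimum is over all couplings of the posterior and the Bayesian bootstrap.
\item[(ii)] For an hNRMI with regular $\rho$ and any $a>0$,
\begin{equation}\label{eq:var}
k+nw\ \asymp\ k+\inf_{u>0}\Bigl\{a\phi_1(u)+\sum_{j=1}^k\min\bigl(n_j,\kappa(n_j/u)\bigr)\Bigr\}.
\end{equation}
Here $\asymp$ means that the ratio lies between two positive constants depending only on $K$.
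\end{itemize}
\end{theorem}

\begin{example}
For the normalized generalized gamma process, $\phi_1(u)\asymp u^\sigma$ for $u\ge1$. Hence, with constants depending on $\rho$,
\[
w+\frac kn\asymp\Bigl(\frac an\Bigr)^{1/(1+\sigma)}+\frac kn,\qquad 0<a\le n.
\]
For fixed $a$ this is the rate of \citet{CL}, here as a two-sided bound with total variation cost.
\end{example}

\subsection{Consistency and the Bernstein--von Mises theorem}
Now let the observations be independent with a discrete law $P_0$, and let $a=a_n$ be any positive sequence. Define the \emph{effective prior sample size}
\begin{equation}\label{eq:ess}
\cN(a,n)=\inf_{s>0}\bigl\{\kappa(s)+a\phi_1(n/s)\bigr\}.
\end{equation}
Let $\X_0$ be the set of atoms of $P_0$. We identify $P-P_n$ with the vector of its masses at the points of $\X_0$ and on the set $\X\setminus\X_0$. This vector has $\ell^1$ norm $2\|P-P_n\|$. We say that the \emph{Bernstein--von Mises theorem holds} if the posterior law of $\sqrt n(P-P_n)$ converges weakly in $\ell^1$, in probability, to the law of the $P_0$-Brownian bridge. That bridge belongs to $\ell^1$ exactly when $\sum_x\sqrt{P_0\{x\}}<\infty$.

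\begin{theorem}\label{thm:BvM}
Let $\rho$ be regular and let $P_0$ be discrete.
\begin{itemize}
\item[(i)] The posterior is almost surely weakly consistent at $P_0$ if and only if $\cN(a_n,n)=o(n)$. In that case, almost surely, $\E_n\|P-P_0\|\to0$ and the posterior law of $\sqrt n(Pf-\bar Pf)$ converges to $\Nor(0,\Var_{P_0}f)$ for every bounded measurable $f$.
\item[(ii)] Suppose that $\sum_x\sqrt{P_0\{x\}}<\infty$. The Bernstein--von Mises theorem holds if and only if $\sqrt n\,w\to0$ in probability. This implies $\cN(a_n,n)=o(\sqrt n)$. It is equivalent to $\cN(a_n,n)=o(\sqrt n)$ if $P_0$ has finite support, or if for some $C$
\begin{equation}\label{eq:sqrt}
\kappa(ts)\le C\bigl(1+\sqrt t\,\kappa(s)\bigr),\qquad 0<t\le1,\ s>0.
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{eq:sqrt} holds when $\kappa$ is bounded, and when $\kappa(s)\asymp s^r$ at infinity with $r\ge1/2$. In the remaining cases, \eqref{eq:var} gives a criterion that involves the data.

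Part (i) also provides a bias correction. Whenever the posterior is consistent and $\Var_{P_0}f>0$, equal-tailed credible intervals for $Pf$ have correct asymptotic coverage after a shift by $P_nf-\bar Pf$.

\subsection{Large concentration parameter with a fixed sample}
In this subsection $\rho$ need not have a density. We assume only $\tau_1<\infty$, the condition under which \citet{ZFH} show that the prior converges to $H$.

\begin{theorem}\label{thm:limit}
Assume $\tau_1<\infty$, and let $a\to\infty$ with the sample fixed.
\begin{itemize}
\item[(i)] Suppose that $\rho(s,\infty)$ is regularly varying at infinity with index $-\alpha$, where $1\le\alpha<\infty$. Alternatively, suppose that all $\tau_m$ are finite and put $\alpha=\infty$. For every sample, the posterior converges weakly to the law of $W_0H+\sum_jW_j\delta_{X_j^*}$, where
\[
(W_0,\dots,W_k)\sim\mathrm{Dirichlet}\Bigl(\sum_j\min(n_j,\alpha),\,(n_1-\alpha)_+,\dots,(n_k-\alpha)_+\Bigr).
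\]
A coordinate with parameter zero is zero.
\item[(ii)] Conversely, suppose that for one sample the numbers $\bar P(\{X_j^*\})$, $j\le k$, converge, and not all to zero. Then $\rho(s,\infty)$ is regularly varying with a finite index. If these numbers converge to zero for every sample, then all $\tau_m$ are finite.
\end{itemize}
\end{theorem}

The limiting predictive probability of $X_j^*$ is $(n_j-\alpha)_+/n$. This is the absolute discounting rule of \citet{NEK}. Its connection with the Pitman--Yor process is known for discounts below one \citep{Teh}, whereas here every discount $\alpha\ge1$ occurs. Part (ii) is in the spirit of the converse theorems for self-normalized sums of \citet{Bre} and \citet{KM}, and is likewise Tauberian.

\section{Illustration}\label{sec:ill}
Suppose that $\kappa(s)\asymp s^r$ at infinity, with $r>0$. The function $\phi_1$ is increasing and $\phi_1(u)/u$ is decreasing. Hence, for $\beta\in\{1/2,1\}$,
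\[
\cN(a_n,n)=o(n^\beta)\quad\Longleftrightarrow\quad a_n\phi_1(n^{1-\beta/r})=o(n^\beta).
\]
If instead $\kappa$ is bounded, then $\cN\le\sup\kappa$. Theorem \ref{thm:BvM} therefore gives the following necessary and sufficient conditions on $a_n$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
L\'evy density & Consistency & Bernstein--von Mises\\
\hline
Dirichlet, generalized Dirichlet & $o(n)$ & $o(n^{1/2})$\\
Inverse Gaussian & $o(n)$ & $o(n^{1/4})$\\
Generalized gamma & $o(n)$ & $o(n^{(1-\sigma)/2})$\\
$s^{-1-\sigma}e^{-s^r}$, $r\ge1$ & $o(n^{1-\sigma+\sigma/r})$ & $o(n^{1/2-\sigma+\sigma/(2r)})$\\
Stable, beta prime & no restriction & no restriction\\
\hline
\end{tabular}
\end{center}
For $r=2$ and $\sigma\ge2/3$, the Bernstein--von Mises theorem fails even with fixed $a$ and finitely supported $P_0$. At the other extreme, take the beta prime density with $\alpha=4$. Since $\tau_3<\infty$, the prior concentrates at $H$ with Gaussian fluctuations of order $a^{-1/2}$. Yet after $n>4$ equal observations, the posterior law of $P(\{X_1\})$ tends to $\mathrm{Beta}(n-4,4)$ as $a\to\infty$.

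The next result shows that the monotonicity of $\kappa$ cannot be replaced by moment and smoothness conditions in Theorem \ref{thm:BE}. The density used satisfies all of \eqref{eq:reg} except $\kappa'\ge0$.

\begin{proposition}\label{prop:split}
Let $\rho(s)=(e^{-s}+e^{-Bs})/s$ with $B$ sufficiently large, and let the $n$ observations be distinct. There are $a_n\asymp n$ and constants $p,\varepsilon>0$ with the following property. The mass $P(\X\setminus\{X_1,\dots,X_n\})$ is below $p-\varepsilon$ with posterior probability tending to $1/2$, and above $p+\varepsilon$ with posterior probability tending to $1/2$.
\end{proposition}

\section{Discussion}\label{sec:disc}
When $\tau_2<\infty$, the Gaussian approximation to the prior depends on $(a,\rho)$ only through $a\tau_1^2/\tau_2$. The posterior behaves differently. For regular $\rho$ its shape is Gaussian at scale $n^{-1/2}$, uniformly in $a$, but its location depends on both tails of $\rho$. Matching the prior variances of two hNRMIs therefore does not match their influence on inference.

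Theorem \ref{thm:BE} concerns bounded linear functionals and the Wasserstein distance. We have not proved the same rate in Kolmogorov distance, or a version uniform over general Donsker classes. For species sampling priors outside the hNRMI class, Theorem \ref{thm:weight}(i) reduces the discounting case to estimating $w$, but we give no general estimate.

\section{Supplementary materials}\label{sec:supp}
Unless stated otherwise, the sample is fixed and $\E$, $\Var$, $\Cov$ and $\PP$ refer to the posterior. We put $\xi=\log U$ and $u=e^x$. A subscript $x$ means conditioning on $\xi=x$. The constants in $\lesssim$ depend only on $K$ and on the order of any moment being bounded. Where exponential type is assumed, they may depend on $\rho$.

\subsection{Preliminary lemmas}
Let $\cF$ be the set of $C^1$ functions on $\mathbb R$ whose derivative is $1$-Lipschitz. For a random variable $S$ with finite third moment, put
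\[
\delta(S)=\sup_{F\in\cF}\bigl|\Cov(S,F(S))-\Var(S)\,\E F'(S)\bigr|.
\]
Up to the factor $\Var S$, this is the Wasserstein distance between $\bar S=S-\E S$ and its zero bias transform \citep{GR}. It is homogeneous of degree three. By subtracting a linear function, we may restrict the supremum to those $F$ with $\E F'(S)=0$.

Taylor's formula, and the test functions $y^2/2$ and $y|y|/2$ applied to $\bar S$, give
\begin{equation}\label{eq:d1}
\delta(S)\le\tfrac32\E|\bar S|^3,\qquad|\E\bar S^3|\le2\delta(S),\qquad\E|\bar S|^3\le2\delta(S)+2(\Var S)^{3/2}.
\end{equation}
For a $1$-Lipschitz test function, the solution of the normal Stein equation has a $2$-Lipschitz derivative \citep[Lemma 2.4]{CGS}. Together with the trivial bound $2\sqrt{\Var S}$, this gives
\begin{equation}\label{eq:d2}
d_W\bigl(S,\Nor(\E S,\Var S)\bigr)\le2\min\bigl\{\delta(S)/\Var S,\ \delta(S)^{1/3}\bigr\}.
\end{equation}

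The first lemma shows that the jump at a value observed $m$ times behaves like a sum of $m$ terms of order one.

\begin{lemma}\label{lem:jump}
Let $\rho$ be regular, $u>0$ and $0\le\theta\le\inf\kappa'$. Let $J$ have law $s^me^{-us}\rho(ds)/\tau_m(u)$, and put $Y=(u+\theta)J$. Then $\E[uJ+\kappa(J)]=m$, so that $d_m(u)=\E\kappa(J)$. Moreover,
\[
\frac{(\E Y)^2}{2Km}\le\Var Y\le\E Y\le m,\qquad\|Y\|_p\lesssim m\quad(p<\infty),\qquad\delta(Y)\lesssim m.
\]
If $\theta=0$, then $\E Y-\Var Y=\Cov(\kappa(J),Y)\le K(1+d_m(u))$.
\end{lemma}

\begin{proof}
Put $q(y)=us+\kappa(s)$, where $s=y/(u+\theta)$. Then $q(0+)=\sigma<m$ and $q'\ge1$. Both $yq'$ and $y^2|q''|$ are at most $K(1+q)$. In particular,
\begin{equation}\label{eq:growth}
1+q(ty)\le t^K(1+q(y)),\qquad t\ge1.
\end{equation}
The density $\pi$ of $Y$ satisfies $(y\pi)'=(m-q)\pi$. The function $y\pi(y)$ vanishes at zero and decays exponentially at infinity. Hence
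\begin{equation}\label{eq:stein}
\E[(q(Y)-m)F(Y)]=\E[YF'(Y)]
\end{equation}
whenever $F$ and $yF'$ are polynomially bounded.

Taking $F=1$ gives $\E q(Y)=m$, and so $\E Y\le m$. Taking $F(y)=y$ gives $\Cov(q(Y),Y)=\E Y$. Since $q(y)-y$ is nondecreasing, $\Var Y\le\E Y$. Taking $F=q$ gives $\Var q(Y)\le K(1+m)$, and Cauchy--Schwarz yields the lower bound on $\Var Y$. If $\theta=0$, then $q(Y)=Y+\kappa(J)$, and
\[
\E Y-\Var Y=\Cov(\kappa(J),Y)\le\Cov(\kappa(J),q(Y))=\E[J\kappa'(J)]\le K(1+d_m(u)).
\]

Let $y_*\le m$ solve $q(y_*)=m$, and put $\Delta=Y-y_*$. We have $(q(Y)-m)\Delta\ge\Delta^2$. For even $p$, \eqref{eq:stein} therefore gives $\E\Delta^p\le(p-1)\E[(y_*+\Delta)\Delta^{p-2}]$. By H\"older's inequality, $\|\Delta\|_p\lesssim1+\sqrt{y_*}$. This bounds $\|Y\|_p$. If $y_*\le1$, it also gives $\delta(Y)\lesssim1$ by \eqref{eq:d1}.

Suppose that $y_*>1$. Put $R=q(Y)-m-q'(y_*)\Delta$ and $\eta=\Delta/y_*$. Then $|R|\lesssim m(\eta^2+|\eta|^{K+2})$. For $|\eta|\le1/2$ this is Taylor's formula. Otherwise it follows by bounding each term of $R$, using \eqref{eq:growth} and $y_*q'(y_*)\le2Km$. Thus $\|R\|_2\lesssim m/y_*$.

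Let $F\in\cF$ satisfy $\E F'(Y)=0$ and $F(y_*)=0$. Then $|F'(y)|\lesssim|y-y_*|+\sqrt{y_*}$, so $\|F(Y)\|_2\lesssim y_*$. By \eqref{eq:stein},
\[
q'(y_*)\,|\Cov(Y,F(Y))|=\bigl|\E[\Delta F'(Y)]-\Cov(R,F(Y))\bigr|\lesssim y_*+m.
\]
Since $q'\ge1$, we obtain $\delta(Y)\lesssim m$.
\end{proof}

For $n\ge1$, write the density of $\xi$ as $e^{-V}$. Put $z=V'$, $c=V''$ and $M_h(x)=\E_x[Zh]$.

\begin{lemma}\label{lem:cond}
Let $\rho$ be regular and let $|g|,|h|\le1$.
\begin{itemize}
\item[(i)] The functions $\phi_1$, $\phi_2$ and $-D$ are nondecreasing, and $\phi_3\le2\phi_2\le2\phi_1$. Moreover,
\begin{gather*}
z=a\phi_1(u)-D(u)=M_1-n,\qquad 0<c\le n+z,\qquad c\le K(k+D(u))+a\phi_1(u),\\
|M_h'|\le c,\qquad|M_h''|\lesssim n+|z|,\qquad\Var_x(Zh)=M_{h^2}-M_{h^2}'.
\end{gather*}
\item[(ii)] For $\lambda>0$, $\nu=\lambda\tmu$ and $F\in\cF$,
\[
\bigl|\Cov_x(\nu g,F(\nu h))-\Cov_x(\nu g,\nu h)\,\E_xF'(\nu h)\bigr|\le\lambda^3\Bigl(\sum_j\delta_x(J_j)+a\tau_3(u)\Bigr).
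\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The formula for $z$ follows from Proposition \ref{prop:JLP}. The conditional laws of $\tmu$ are exponential tilts of one another by $T$. Hence, for functionals $\Psi$ bounded by a polynomial in $T$,
\begin{equation}\label{eq:tilt}
\partial_x\E_x\Psi(\tmu)=-u\Cov_x(T,\Psi(\tmu)).
\end{equation}
With $Y_j=uJ_j$, we have $M_h=a\phi_1Hh+\sum_jh(X_j^*)\E_xY_j$. By \eqref{eq:tilt}, \eqref{eq:d1} and Lemma \ref{lem:jump} with $\theta=0$,
\begin{align*}
\partial_x\E_xY_j&=\E_xY_j-\Var_xY_j\in[0,\E_xY_j],\\
\partial_x^2\E_xY_j&=\E_xY_j-3\Var_xY_j+\E_x(Y_j-\E_xY_j)^3=O(n_j).
\end{align*}
Also $\partial_x\phi_m=m\phi_m-\phi_{m+1}=\phi_md_m$. This is positive, because $\kappa\ge0$ and $\kappa\not\equiv0$. Thus every term of $M_1$ is nondecreasing, and $|M_h'|\le M_1'=c$. The other claims follow from these formulas, the last bound of Lemma \ref{lem:jump}, and $a\phi_1\le M_1=n+z$.

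(ii) Split $\nu g$ into its independent terms. For the term containing $J_j$, integrate out the other terms in $F(\nu h)$ and apply the definition of $\delta$. By Mecke's formula, the covariance of the CRM term with $F(\nu h)$ is
\[
a\iint\lambda sg(y)\,\E_x\bigl[F(\nu h+\lambda sh(y))-F(\nu h)\bigr]e^{-us}\rho(ds)H(dy).
\]
Taylor's formula bounds its remainder by $a\lambda^3\tau_3(u)/2$.
\end{proof}

The next lemma integrates out the latent variable. It requires no quantitative lower bound on the curvature $c$, which is why the final estimate is uniform.

\begin{lemma}\label{lem:mix}
Let $N\ge1$. Let $\xi$ be any random variable with density $e^{-V}$ on $\mathbb R$, where $V\in C^3$ and $z=V'$, $c=V''>0$ satisfy $c+|c'|\lesssim N+|z|$. Let $S$ have conditional mean $M(x)$ and conditional variance $v(x)$ given $\xi=x$. Assume the following, with all displayed derivatives continuous:
\begin{itemize}
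\item[(a)] $|M'|\lesssim c$ and $|M''|\lesssim N+|z|$;
\item[(b)] $v=v_1+v_2$, with $|v_1'|\lesssim c$, $|v_2|\lesssim c$ and $|v_2'|\lesssim N+|z|$;
\item[(c)] $\delta_x(S)\lesssim N+|z|$;
\item[(d)] $|\partial_x\E_xF(S)-M'(x)\E_xF'(S)|\lesssim N+|z|$ for all $F\in\cF$.
\end{itemize}
Then $\delta(S)\lesssim N$ and $\Var M(\xi)\lesssim N$. The constants depend only on those in the hypotheses.
\end{lemma}

\begin{proof}
Let $x_0$ be the zero of $z$, and put
\[
c_0=c(x_0),\qquad b=\sqrt{c_0}+N^{1/3},\qquad\zeta=1+|z|/b,\qquad\omega=(N+|z|)|z|.
\]
Then $N^{1/3}\le b\lesssim\sqrt N$, $N+|z|\lesssim N\zeta$ and $\omega\lesssim Nb\zeta^2$. Both $\zeta$ and $\omega$ increase as $x$ moves away from $x_0$.

\medskip\noindent{\bf Step 1: moments of $z$.}
Integrating $|(c^2)'|\lesssim(N+|z|)z'$ gives
\begin{equation}\label{eq:c2}
|c^2-c_0^2|\le C_1\omega.
\end{equation}
Since $N\le b^3$, it follows that $c\lesssim b^2\zeta$. Let $p$ be even, and integrate by parts on a compact interval $I$ containing $x_0$. The boundary terms are nonpositive, so
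\[
\int_Iz^pe^{-V}\le(p-1)\int_Icz^{p-2}e^{-V}\lesssim\int_I(b^2z^{p-2}+b|z|^{p-1})e^{-V}.
\]
By H\"older's inequality, $\|z(\xi)\|_p\lesssim b$. Thus every moment of $\zeta(\xi)$ is bounded by a constant. Since $|M-M(x_0)|\lesssim|z|$, we get $\Var M(\xi)\lesssim N$.

The log-concave variable $\xi$ also has all moments. Therefore
\begin{equation}\label{eq:ibp}
\E[z(\xi)g(\xi)]=\E g'(\xi)
\end{equation}
whenever $g$ and $g'$ are bounded by polynomials in $|x|$ and $|z|$. The hypotheses ensure this in each use below. With \eqref{eq:d1}, they also give $\E|S|^3<\infty$.

\medskip\noindent{\bf Step 2: oscillation bounds.}
We claim that if $|g|\lesssim c$ and $|g'|\lesssim N+|z|$, then
\begin{equation}\label{eq:osc}
|g-g(x_0)|\lesssim\frac Nb\zeta^2,\qquad\text{and}\qquad|g|\lesssim\frac N{b^3}\zeta^2c\quad\text{if }g(x_0)=0.
\end{equation}
If $c_0\le N^{2/3}$, then $b^3\asymp N$, and both bounds follow from $|g|\lesssim c\lesssim b^2\zeta$.

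Otherwise $c_0\asymp b^2$. It is then enough to prove the two bounds with right sides $\omega/c_0$ and $c\omega/c_0^2$. Suppose first that $C_1\omega(x)\le c_0^2/2$. By \eqref{eq:c2}, $c\ge c_0/2$ between $x_0$ and $x$. Hence $|x-x_0|\le2|z|/c_0$, and
\[
|g-g(x_0)|\lesssim\omega/c_0\lesssim c\omega/c_0^2.
\]
At all other points $c_0^2\lesssim\omega$. There $|g-g(x_0)|\lesssim c+c_0\lesssim\sqrt\omega\lesssim\omega/c_0$, and $|g|\lesssim c\lesssim c\omega/c_0^2$. This proves \eqref{eq:osc}.

Apply it to $M'$ and $v_2$, and note that $|v_1-v_1(x_0)|\lesssim|z|\le b\zeta\lesssim N\zeta/b$. We obtain
\begin{equation}\label{eq:osc2}
|M'-M'(x_0)|+|v-v(x_0)|\lesssim N\zeta^2/b.
\end{equation}

\medskip\noindent{\bf Step 3: the test function.}
Fix $F\in\cF$ with $\E F'(S)=0$. Put $\bar F(x)=\E_xF(S)$ and $\Lambda(x)=\E_xF'(S)$. Compare the conditional laws at $x$ and $x_0$ with normal laws, using \eqref{eq:d2} and (c). Since $F'$ is $1$-Lipschitz,
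\[
|\Lambda-\Lambda(x_0)|\lesssim|M-M(x_0)|+|v-v(x_0)|^{1/2}+(N\zeta)^{1/3}\lesssim b\zeta.
\]
As $\E\Lambda(\xi)=0$, we conclude that $|\Lambda|\lesssim b\zeta$.

\medskip\noindent{\bf Step 4: conclusion.}
Put $t=M'(x_0)/c_0=O(1)$ and $r=M-tz$. The conditional covariance formula, followed by (c), \eqref{eq:ibp} and (d), gives
\begin{align*}
\Cov(S,F(S))&=\E\Cov_\xi(S,F(S))+t\,\E[z\bar F]+\Cov(r,\bar F)\\
&=\E[(v+tM')\Lambda]+\Cov(r,\bar F)+O(N),
\end{align*}
where functions of $x$ are evaluated at $\xi$. Since $\E\Lambda=0$, we may subtract from $v+tM'$ its value at $x_0$. By \eqref{eq:osc2} and Step 3, the first term is then $O(N)$.

By (d), $\bar F=F_1+F_2$ with $F_1'=M'\Lambda$ and $|F_2'|\lesssim N\zeta$. The second bound in \eqref{eq:osc} applies to $r'$. Integrating, and using $c=z'$, we find
\[
|r-r(x_0)|\lesssim N\zeta^3/b^2,\qquad|F_1-F_1(x_0)|\lesssim b^2\zeta^2.
\]
So $|\Cov(r,F_1)|\lesssim N$.

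Finally, let $\tilde F(x)=\int_{x_0}^xN\zeta$, and let $\tilde\xi$ be an independent copy of $\xi$. We have $2\Cov(r,F_2)=\E[(r(\xi)-r(\tilde\xi))(F_2(\xi)-F_2(\tilde\xi))]$. Since $|r'|\lesssim z'$ and $|F_2'|\lesssim\tilde F'$,
\[
|\Cov(r,F_2)|\lesssim\Cov(z,\tilde F)=N\,\E\zeta\lesssim N,
\]
by \eqref{eq:ibp}. Hence $\delta(S)\lesssim N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BE}}
{\bf Step 1: removing the normalization.}
Let $N\ge1$, and suppose that a random multiple $\nu=RP$ of $P$ satisfies
\begin{equation}\label{eq:three}
\E R\asymp N,\qquad\Var(\nu h)\lesssim N,\qquad\delta(\nu h)\lesssim N\qquad\text{for all }|h|\le1.
\end{equation}
Put $h=f-\bar Pf$, $B=Ph$, $S=\nu h$ and $t=\E R$. We claim that
\begin{equation}\label{eq:conv}
|\Var S-t^2s_f^2|\lesssim\sqrt N,\qquad\mathcal E(f)\lesssim N^{-2}s_f^{-3}.
\end{equation}
By \eqref{eq:d1}, $\|R-t\|_3+\|S-\E S\|_3\lesssim\sqrt N$. We have $S-tB=(R-t)B$, $|B|\le1$ and $\E B=0$. It follows that $\|S\|_3\lesssim\sqrt N$ and $s_f\le\|B\|_3\lesssim N^{-1/2}$. H\"older's inequality now gives
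\[
|\E S|\le\E|S-tB|\lesssim1,\qquad|\E S^2-t^2s_f^2|=|\E[(R-t)B(S+tB)]|\lesssim\sqrt N.
\]
This proves the first claim.

For the second, we may assume that $N^2s_f^3$ exceeds a large constant, because $\mathcal E(f)\le2$. Then $t^2s_f^2$ exceeds a large multiple of $N^{2/3}$, so $\Var S\ge t^2s_f^2/2$. By \eqref{eq:d2} and $ts_f\lesssim\sqrt N$,
\[
d_W\bigl(tB,\Nor(0,t^2s_f^2)\bigr)\lesssim1+\frac{\delta(S)}{\Var S}+\bigl|\sqrt{\Var S}-ts_f\bigr|\lesssim\frac N{t^2s_f^2}.
\]
Dividing by $ts_f$ proves \eqref{eq:conv}.

\medskip\noindent{\bf Step 2: proof of (i).}
Take $\nu=Z$ and $N=n$, and let $S=Zh$ with $|h|\le1$. Lemmas \ref{lem:jump} and \ref{lem:cond} give the hypotheses on $c$ in Lemma \ref{lem:mix}. They also give (a), (b) and (c), with $v_1=M_{h^2}$ and $v_2=-M_{h^2}'$. By \eqref{eq:tilt},
\[
\partial_x\E_xF(S)=\E_x[SF'(S)]-\Cov_x(G,F(S)),\qquad M'=M-\Cov_x(G,S).
\]
Here $|\Cov_x(S,F'(S))|\le v\le n+z$. So (d) follows from Lemma \ref{lem:cond}(ii) with $g=1$ and $\lambda=u$. Lemma \ref{lem:mix} gives $\delta(S)\lesssim n$ and $\Var S=\E v+\Var M\lesssim n$. Since $\E G=n$, \eqref{eq:three} holds, and the first bound in \eqref{eq:BE1} follows.

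For $h=f-\bar Pf$, the independence of $G$ and $P$ gives
\[
n(n+1)s_f^2=\Var(Zh)=n\Var_{\bar P}f-\E M_{h^2}'+\Var M_h.
\]
Both $\E M_{h^2}'$ and $\Var M_h$ lie between $0$ and $\E c=\Var z$. By Lemma \ref{lem:cond}(i) and \eqref{eq:pred}, $\E c\lesssim k+nw$. Also $\|\bar P-P_n\|=w$, so $|\Var_{\bar P}f-\Var_{P_n}f|\le3w$. This proves the second bound.

\medskip\noindent{\bf Step 3: proof of (ii).}
Put $\lambda=u+\theta$. Lemma \ref{lem:jump} and $\kappa(s)\le\sigma+\bar\theta s$ give $\E_xJ_j\ge(n_j-\sigma)/(u+\bar\theta)$. The same lemma then yields
\begin{equation}\label{eq:exp}
\E_xJ_j\asymp\frac{n_j}\lambda,\qquad\Var_xJ_j\asymp\frac{n_j}{\lambda^2},\qquad\delta_x(J_j)\lesssim\frac{n_j}{\lambda^3},\qquad\frac{\tau_3(u)}{\tau_2(u)}\le\frac2\lambda.
\end{equation}
All $\tau_m$ are finite. Let $A_0=2/\phi_1(1)$. In each of three cases we find $\nu$ and $N\asymp a+n$ satisfying \eqref{eq:three} and
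\begin{equation}\label{eq:low}
\Var(\nu h)\gtrsim(a+n)\,Qh^2,\qquad|h|\le1.
\end{equation}

\emph{Case $a<A_0n$.} Take $\nu=Z$ and $N=n$, so that \eqref{eq:three} holds by Step 2. We have $z\le u(a\tau_1+n/\theta)-n$. Hence there is $u_0>0$, depending only on $\rho$, such that $z\le-1/2$ for $u\le4u_0$. For $x\le\log u_0$, the density of $\xi$ therefore at least doubles from $x$ to $x+\log4$. So $\PP(U\le u_0)\le1/2$. For $u>u_0$ we have $\Var_x(uJ_j)\gtrsim n_j$ and $\phi_2(u)\ge\phi_2(u_0)$. Averaging the conditional variance gives \eqref{eq:low}.

\emph{Case $a\ge A_0n$, $n\ge1$.} Take $\nu=\tmu$ and $N=a+n$. By \eqref{eq:pred}, $a\phi_1(1)\PP(U>1)\le n$, so $\PP(U\le1)\ge1/2$. With \eqref{eq:exp}, this gives $\E T\asymp N$ and \eqref{eq:low}.

We check Lemma \ref{lem:mix} for $S=\tmu h$. Put $\Sigma=\Var_xT=\sum_j\Var_xJ_j+a\tau_2(u)\lesssim N$. Since $\kappa'\ge\theta$,
\[
c=u\sum_j\Cov_x(\kappa(J_j),J_j)+au\int s\kappa(s)e^{-us}\rho(ds)\ge\theta u\Sigma.
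\]
By \eqref{eq:exp}, $\sum_j\delta_x(J_j)+a\tau_3(u)\lesssim\Sigma/\lambda$. By \eqref{eq:d1}, the same bound holds for all third joint conditional cumulants of $S$ and $T$. Hence \eqref{eq:tilt} gives
\[
|M'|\le u\Sigma\lesssim c,\qquad|M''|\lesssim u\Sigma+u^2\Sigma/\lambda\lesssim c,\qquad|v'|\lesssim u\Sigma/\lambda\lesssim c.
\]
So (a) and (b) hold, with $v_2=0$. Lemma \ref{lem:cond}(ii) and \eqref{eq:tilt} bound the left sides of (c) and (d) by constant multiples of $\Sigma/\lambda$ and $u\Sigma/\lambda$. Both are $O(N)$. Lemma \ref{lem:mix} and $v\le\Sigma$ now give \eqref{eq:three}.

\emph{Case $n=0$.} Take $\nu=\tmu$ and $N=a$. Then $\E T=a\tau_1$ and $\Var(\tmu h)=a\tau_2Hh^2$. Mecke's formula gives $\delta(\tmu h)\le a\tau_3$. If $a<1$, the bound \eqref{eq:BE2} is trivial.

To finish, take $h=f-\bar Pf$, so that $Qh^2\ge\Var_Qf$. By \eqref{eq:low}, $\nu h$ is not almost surely zero, so $s_f>0$. We may assume that $\sqrt N(\Var_Qf)^{3/2}$ exceeds a large constant. Then \eqref{eq:low} and the first bound in \eqref{eq:conv} give $s_f^2\gtrsim\Var_Qf/N$. The second bound in \eqref{eq:conv} yields \eqref{eq:BE2}.\qed

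\subsection{Proof of Theorem \ref{thm:weight}}
(i) Let $A=\X\setminus\{X_1^*,\dots,X_k^*\}$. Under every coupling, $\|P-P^*\|\ge P(A)$, and $\E P(A)=w$. It remains to construct a coupling with equality.

Continue the sample according to the predictive rule. For $l\ge n$, let $L_j(l)$ count the occurrences of $X_j^*$ among the first $l$ observations. Let $L_j^*(l)$ be the counts in a P\'olya urn started at time $n$ from $(n_1,\dots,n_k)$. We run the two processes together so that $L_j\le L_j^*$ for all $j\le k$.

Suppose that these inequalities hold at time $l$. The predictive probability $\pi_j$ of $X_j^*$ is then at most $L_j^*(l)/l$. Draw a colour $j$ from the urn. With probability $\pi_jl/L_j^*(l)$, set $X_{l+1}=X_j^*$. Otherwise draw $X_{l+1}$ from the predictive law conditioned on $A$. Both processes have the correct transitions, and the inequalities persist.

The limiting frequencies of the two processes give a posterior draw $P$ and a Bayesian bootstrap $P^*$. They satisfy $P(\{X_j^*\})\le P^*(\{X_j^*\})$ for all $j$. Hence $\|P-P^*\|=P(A)$.

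\medskip
(ii) Put $I=\inf_u\{a\phi_1(u)+D(u)\}$. By \eqref{eq:pred}, $2nw\ge I$.

For the reverse bound, fix $u_1=e^{x_1}$ and put $A_1=a\phi_1(u_1)$. Since $\phi_1(u)/u$ is decreasing, $z(x_1+y)\le A_1e^y$ for $y\ge0$. So $V(x_1+y)\le V(x_1)+e$ for $0\le y\le1/(1+A_1)$, and
\[
\E[z(\xi)\mid\xi>x_1]=\frac{e^{-V(x_1)}}{\int_{x_1}^\infty e^{-V}}\le e^e(1+A_1).
\]
On $\{\xi>x_1\}$ we have $a\phi_1(U)\le z(\xi)+D(u_1)$. On the complement we have $a\phi_1(U)\le A_1$. Thus $nw\lesssim1+A_1+D(u_1)$, and so $1+nw\asymp1+I$.

It remains to show that
\[
1+d_m(u)\asymp1+\min(m,\kappa(m/u)).
\]
Take $Y=uJ$ in Lemma \ref{lem:jump}, so that $d_m(u)=m-\E Y=\E\kappa(Y/u)$. By \eqref{eq:reg}, $1+\kappa(ts)\le t^K(1+\kappa(s))$ for $t\ge1$. With $\|Y\|_K\lesssim m$ and $d_m\le m$, this gives the upper bound.

For the lower bound, if $\E Y\le m/2$ then $d_m\ge m/2$. Otherwise, $\E Y^2\le2m^2$ and the Paley--Zygmund inequality give $\PP(Y\ge m/4)\ge1/32$. On that event, $1+\kappa(Y/u)\ge4^{-K}(1+\kappa(m/u))$. Summing over $j$ proves \eqref{eq:var}.\qed

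\subsection{Proof of Theorem \ref{thm:BvM}}
Since $P_0$ is discrete, $\|P_n-P_0\|\to0$ almost surely. On this event,
\begin{equation}\label{eq:small}
\sum_j\min(n_j/n,\varepsilon_n)\to0\qquad\text{whenever }\varepsilon_n\to0.
\end{equation}
In particular, $k/n\to0$. Label the values so that $n_1$ is the largest multiplicity. Then $n_1/n$ has a positive limit. In \eqref{eq:var}, keep only the term $j=1$ and put $s=n_1/u$. Since $\phi_1(n_1/s)\ge(n_1/n)\phi_1(n/s)$, we get, for large $n$,
\begin{equation}\label{eq:nec}
\min\{n,\cN(a_n,n)\}\le C(K,P_0)\,(k+nw).
\end{equation}
Choose $s_n$ with $\kappa(s_n)+a_n\phi_1(n/s_n)\le\cN(a_n,n)+1$. Taking $u=n/s_n$ in \eqref{eq:var} gives
\begin{equation}\label{eq:suf}
nw\lesssim k+\cN(a_n,n)+\sum_j\min\{n_j,\kappa(s_nn_j/n)\}.
\end{equation}

(i) By \eqref{eq:small}--\eqref{eq:suf} and the monotonicity of $\kappa$, we have $w\to0$ if and only if $\cN(a_n,n)=o(n)$.

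Suppose that $w\to0$. Theorem \ref{thm:weight}(i) and dominated convergence give
\[
\E_n\|P-P_0\|\le w+\sum_{y\in\X_0}\E_n\bigl(P_0\{y\}-P^*\{y\}\bigr)_+\to0.
\]
After rescaling $f$ to $[0,1]$, \eqref{eq:BE1} gives $ns_f^2\to\Var_{P_0}f$ and the normal limit.

Conversely, weak consistency implies that $\bar P\to P_0$ weakly. If $w\ge\varepsilon>0$ along a subsequence, then $\bar P\ge\varepsilon H$ along it, and hence $P_0\ge\varepsilon H$. This is impossible, because $P_0$ is discrete and $H$ is non-atomic.

\medskip
(ii) We first check that $\sqrt n(P^*-P_n)$ has the required limit. Finite-dimensional convergence is the central limit theorem for Dirichlet vectors. For a finite set $A\subset\X_0$,
\[
\E_n\sum_{y\in\X_0\setminus A}\sqrt n\,|P^*\{y\}-P_n\{y\}|\le\sum_{y\in\X_0\setminus A}\sqrt{P_n\{y\}}.
\]
By Jensen's inequality, the right side has $P_0$-expectation at most $\sum_{y\notin A}\sqrt{P_0\{y\}}$. This is small for large $A$, uniformly in $n$, so the convergence holds in $\ell^1$. By Theorem \ref{thm:weight}(i), $\sqrt n\,w\to0$ is therefore sufficient.

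For necessity, write $P(\X\setminus\X_0)=Z_0/G$, where $Z_0=U\tmu^{(U)}(\X)$ has mean $nw$. Since $a\phi_1$ and $-D$ are nondecreasing, \eqref{eq:ibp} gives
\[
\Var(a\phi_1(U))\le\Cov(a\phi_1(U),z(\xi))=\E[a\phi_1(U)-a\phi_2(U)].
\]
As $\Var_xZ_0=a\phi_2(u)$, we get $\Var Z_0\le nw$. By Chebyshev's inequality, the posterior probability of $\sqrt nP(\X\setminus\X_0)\ge\varepsilon/2$ tends to one, uniformly over samples with $\sqrt n\,w\ge\varepsilon$. The corresponding coordinate of the Brownian bridge is zero. Hence $\sqrt n\,w\to0$ in probability is necessary.

Finally, $k$ has $P_0$-expectation at most $\sum_y\min(1,nP_0\{y\})$, which is $o(\sqrt n)$ by dominated convergence. By \eqref{eq:nec}, $\sqrt n\,w\to0$ implies $\cN(a_n,n)=o(\sqrt n)$. For the converse, bound the sum in \eqref{eq:suf}. It is at most $k\kappa(s_n)$, which suffices for finite support. Under \eqref{eq:sqrt}, it is at most $C(k+\kappa(s_n)\sum_j\sqrt{n_j/n})$, and $\sum_j\sqrt{n_j/n}$ is bounded in probability.\qed

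\subsection{Proof of Theorem \ref{thm:limit}}
We use Potter's bounds, Karamata's integral and Tauberian theorems, and the monotone density theorem \citep[Sections 1.5--1.7]{BGT}. Put
\[
h(u)=\prod_j\tau_{n_j}(u),\qquad L(a)=\int_0^\infty e^{-a\psi(u)}u^{n-1}h(u)\,du.
\]
The function $h$ is decreasing and $\psi(u)\le\tau_1u$, so $L(a)$ is at least a constant times $a^{-n}$ for $a\ge1$. For each $\varepsilon>0$, the part of the integral over $u>\varepsilon$ is exponentially small in $a$, even after inserting a factor $a\psi(u)$. That part can therefore be ignored below. As $u\to0$, dominated convergence gives $\psi(u)\sim\phi_1(u)\sim\tau_1u$ and $\phi_2(u)=o(u)$.

\medskip
(i) The function $s\mapsto\int_0^sy^m\rho(dy)$ is regularly varying at infinity with index $(m-\alpha)_+$. Hence $\tau_m(u)$ is regularly varying at zero with index $-(m-\alpha)_+$. So $u^nh(u)$ has index $\gamma=\sum_j\min(n_j,\alpha)\ge1$. By Potter's bounds and dominated convergence, $a\tau_1U$ converges in law to $\Gamma_0\sim\mathrm{Gamma}(\gamma,1)$.

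Given $U=u$, the variables $uJ_j$ are independent, and for $t\ge0$
\[
\E_xe^{-tuJ_j}=\frac{\tau_{n_j}((1+t)u)}{\tau_{n_j}(u)}\to(1+t)^{-(n_j-\alpha)_+}\qquad(u\to0).
\]
For bounded $f$, the variable $u\tmu^{(u)}f$ has mean $a\phi_1(u)Hf$ and variance $a\phi_2(u)Hf^2=o(au)$. Therefore $Z$ converges in law to $\Gamma_0H+\sum_j\Gamma_j\delta_{X_j^*}$. Here the $\Gamma_j$, $0\le j\le k$, are independent gamma variables whose shapes are the stated Dirichlet parameters. Normalizing proves (i).

\medskip
(ii) Suppose that the predictive probabilities converge for some sample. Then $nw=\E[a\phi_1(U)]$ has a limit $\gamma$. It follows that $-aL'(a)/L(a)=\E[a\psi(U)]\to\gamma$, so $L$ is regularly varying with index $-\gamma$. Since $\phi_m(u)=O(u)$ for each $m$, we have $L(a)=O(a^{-k})$ and $\gamma\ge k>0$.

Apply the Tauberian theorem to the image of $u^{n-1}h(u)\,du$ under $\psi$. Then apply the monotone density theorem in the variable $u^n$. The result is
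\begin{equation}\label{eq:taub}
u^nh(u)\sim\frac{L(1/(\tau_1u))}{\Gamma(\gamma)}\qquad(u\to0).
\end{equation}

Suppose that $n\bar P(\{X_j^*\})\to\beta>0$, and put $m=n_j$. The function $\tilde h(u)=h(u)\tau_{m+1}(u)/\tau_m(u)$ is again a product of decreasing functions. By \eqref{eq:pred},
\[
\int_0^\infty e^{-a\psi(u)}u^n\tilde h(u)\,du\sim\beta L(a).
\]
The argument for \eqref{eq:taub} now gives $u^{n+1}\tilde h(u)\sim\beta u^nh(u)$. In other words, $-u\tau_m'(u)/\tau_m(u)\to\beta$.

Thus $\tau_m(u)$ is regularly varying at zero with index $-\beta$. We have $\beta\le m-1$, because $\phi_m(u)=O(u)$. By the Tauberian theorem, $\int_0^sy^m\rho(dy)$ is regularly varying with index $\beta$. Integration by parts gives
\[
\rho(s,\infty)\sim\frac{\beta}{m-\beta}\,s^{-m}\int_0^sy^m\rho(dy).
\]
So the tail is regularly varying with index $-(m-\beta)$.

If instead the limits are zero for every sample, take $k=1$ and $n=m+1$. Then $\gamma=m+1$. By \eqref{eq:taub}, $\tau_{m+1}(u)$ is slowly varying at zero, and hence integrable there. Therefore $\tau_m=\tau_m(1)+\int_0^1\tau_{m+1}(u)\,du<\infty$.\qed

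\subsection{Proof of Proposition \ref{prop:split}}
Here
\[
\phi_1(u)=\frac u{1+u}+\frac u{B+u},\qquad\psi(u)=\log(1+u)+\log(1+u/B).
\]
For $a=\lambda n$, the density of $\xi$ is proportional to $e^{n\Phi_\lambda}$, where $\Phi_\lambda=\log\phi_1-\lambda\psi$. As a function of $x$, $\Phi_\lambda$ tends to $-\infty$ linearly at both ends.

View $\log\phi_1$ as a function of $\psi\in(0,\infty)$. It is strictly increasing, bounded above, and tends to $-\infty$ at zero. Its slope is $u\phi_1'(u)/\phi_1(u)^2$. As $B\to\infty$, this slope tends to $0$ at $u=\sqrt B$ and to $1/9$ at $u=B$. So the function is not concave for large $B$. Its least concave majorant has a linear piece, of some slope $\lambda_*>0$. Thus $\Phi_{\lambda_*}$ has maximizers on both sides of a point $u_*$ that is not a maximizer.

Since $\psi$ is increasing, all maximizers of $\Phi_\lambda$ lie below $u_*$ when $\lambda>\lambda_*$, and above $u_*$ when $\lambda<\lambda_*$. By Laplace's principle, $\PP(U<u_*)$ tends to $1$ in the first case and to $0$ in the second. By continuity in $\lambda$, there are $\lambda_n\to\lambda_*$ with $\PP(U<u_*)=1/2$ for all large $n$. Along this sequence, some fixed neighbourhood of $u_*$ has probability tending to zero.

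Take $a_n=\lambda_nn$. Given $U$, the variable $Z_0=U\tmu^{(U)}(\X)$ has mean $a_n\phi_1(U)$ and variance at most $2a_n$. Also $G/n\to1$ in probability. Hence
\[
P(\X\setminus\{X_1,\dots,X_n\})=Z_0/G=\lambda_*\phi_1(U)+o_{\PP}(1).
\]
Since $\phi_1$ is strictly increasing, the claim holds with $p=\lambda_*\phi_1(u_*)$.\qed

\end{document}
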